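# Revisiting Persuasion Cascades in Online Product Rating Systems: Short Proofs of Convergence and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a persuasion cascade, each product rating is influenced by the latest earlier ratings. Xie, Zhong, Li, and Lui showed that the empirical opinion converges when every rating level has positive intrinsic probability and the persuasion strength is below one. They also bounded its sampling error and its bias. This article asks: *How little machinery do these results need?* We give self-contained proofs. The main step is a short estimate, using only the Cauchy–Schwarz and Jensen inequalities, that replaces the Chernoff bound for Markov chains and gives a smaller sample size. The original error bounds leave their norms unspecified, and we show that neither holds for every norm. We prove the sampling bound for all monotone norms and the bias bound for all compatible, transposition-invariant norms. A corrected bias bound holds for every compatible norm.

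**Key Words and Phrases:** Online rating systems, persuasion cascades, pseudo spectral gap, Hoeffding inequality

## 1 INTRODUCTION

A rating system estimates the quality of a product from the ratings it collects. When consumers read earlier reviews before rating, these observations become dependent. Two examples show what dependence costs.

*Example 1 (Independent Ratings).* If consumers ignore earlier reviews, then on the order of $\epsilon^{-2}$ ratings determine the frequency of a rating level to within $\epsilon$.

*Example 2 (Copied Ratings).* If each consumer copies the previous rating with probability $\gamma<1$, then only a fraction $1-\gamma$ of the ratings are fresh. The required number grows by a factor of order $1/(1-\gamma)$.

Xie et al. [13, 14] treated the general case with a high-order Markov chain. Their main result, stated in Theorems 1–4 of [14], is that opinions converge, with explicit bounds on the sampling error and the bias. Its proof uses the classification of states, the ergodic theorem, matrix perturbation theory, and Paulin's concentration inequality [9]. We use none of these. Our contributions are:

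- We prove a one-step estimate (Lemma 1) that yields both almost sure convergence and its rate. It needs no eigenvalue calculation, resolvent, comparison chain, or Taylor expansion.
- Under the assumptions of [14], we show that $2\nu_{ps}^{-1}\epsilon^{-2}\ln(2MD/\delta)$ ratings suffice. This is smaller than the number required there by a factor of at least $4/\nu_{ps}$.
- We obtain the bias bound from one matrix identity. It holds for every compatible norm, and it implies the original bound for transposition-invariant norms.
- We show that the original error bounds fail for some norms, so hypotheses on the norms are necessary.

Section 2 recalls the model, and Section 3 states the results. Section 4 compares our argument with earlier ones. Section 5 contains the proofs, and Section 6 concludes. The appendix gives the counterexamples, which the proofs do not use.

## 2 MODEL ON PRODUCT RATINGS

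### 2.1 Ratings Under Persuasion

Ratings $R_1,R_2,\dots$ take values in $\mathcal M=\{1,\dots,M\}$, where $M\ge2$. The state after $i$ ratings is the window
$$\mathbf S_i=[R_{i-N+1},\dots,R_i],$$
padded on the left with zeros when $i<N$. Let $\mathcal S$ be the set of such windows, let $\mathcal R=\mathcal M^N$, and let $\mathcal T=\mathcal S\setminus\mathcal R$. The transition matrix $\mathbf P$ is
$$P([s_2,\dots,s_N,m]\mid\mathbf s)=\gamma\,q_m(\mathbf s)+(1-\gamma)\alpha_m. \tag{1}$$
Here the probability vector $\boldsymbol\alpha$ is the intrinsic opinion, $\gamma\in[0,1]$ is the persuasion strength, and the probability vector $\mathbf q(\mathbf s)$ is the persuaded opinion. In [14], $\mathbf q(\mathbf s)$ is an average over the number of reviews read. We allow any $\mathbf q$.

**Assumption 1.** *$\gamma<1$, and $\alpha_m>0$ for all $m\in\mathcal M$.*

The empirical opinion $\widehat{\boldsymbol\alpha}_i$ has entries $\widehat\alpha_{i,m}=i^{-1}\sum_{j=1}^i\mathbf 1_{\{R_j=m\}}$. We set $W_{\mathbf s,m}=\mathbf 1_{\{s_N=m\}}$, and write $\mathbf c$ and $\mathbf e$ for the all-ones row vectors on $\mathcal M$ and $\mathcal R$.

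Let $\mathbf P_{\mathcal R}$ be the restriction of $\mathbf P$ to $\mathcal R$, and let $\tilde{\mathbf P}_{\mathcal R}$ be its value at $\gamma=0$. Put $\tilde\pi(\mathbf s)=\prod_n\alpha_{s_n}$ on $\mathcal R$ and $\tilde\pi=0$ on $\mathcal T$. Summing over the oldest rating shows that $\tilde{\boldsymbol\pi}$ is stationary when $\gamma=0$.

### 2.2 Speed and Distance

Consider any finite Markov chain $P$ with a positive stationary distribution $\pi$. Write $\pi(u)$ for the mean of a function $u$, and put
$$\|u\|_\pi^2=\pi(u^2),\qquad \operatorname{Var}(u)=\pi(u^2)-\pi(u)^2.$$
Let $P^*$ be the adjoint of $P$ in $L^2(\pi)$. Both operators fix constants and preserve means, and both are contractions by Jensen's inequality.

Let $\lambda_k$ be the norm of $P^k$ on mean-zero functions. Then $\kappa_k=1-\lambda_k^2$ is the spectral gap of $(P^*)^kP^k$, and the *pseudo spectral gap* [9] is
$$\nu_{ps}=\max_{k\ge1}\kappa_k/k.$$
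The maximum exists because $0\le\kappa_k/k\le1/k$. If every row of $P^k$ tends to $\pi$, then $\lambda_k\to0$, so $\nu_{ps}>0$.

The operator $Q=(P^*)^k$ also has norm $\lambda_k$ on mean-zero functions. Splitting $u$ into its mean and a mean-zero part gives
$$\|Qu\|_\pi^2\le\|u\|_\pi^2-\kappa_k\operatorname{Var}(u). \tag{2}$$

The distance of a distribution $\mu$ from $\pi$ is $D(\mu,\pi)=\|\mu/\pi\|_\pi\ge1$.

## 3 ANALYZING THE CASCADE

### 3.1 Convergence of Opinions

**Theorem 1** (Theorems 1 and 2 of [14]).

*(a) Under Assumption 1, the chain has a unique steady-state distribution $\boldsymbol\pi$ and converges to it from every initial state. This distribution is positive on $\mathcal R$ and zero on $\mathcal T$. Its restriction $\boldsymbol\pi_{\mathcal R}$ is the only real solution of $\mathbf z=\mathbf z\mathbf P_{\mathcal R}$, $\mathbf z\mathbf e^T=1$.*

*(b) For any $\boldsymbol\alpha$ and $\gamma$, if the chain converges to one distribution $\boldsymbol\pi$ from every initial state, then almost surely*
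$$\widehat{\boldsymbol\alpha}_i\to\widehat{\boldsymbol\alpha}_\infty\triangleq\boldsymbol\pi\mathbf W.$$

### 3.2 Bounding the Sampling Error

Let $\boldsymbol\pi_0$ be the joint law of the first $N$ ratings, which may be arbitrary. Put $D=D(\boldsymbol\pi_0,\boldsymbol\pi_{\mathcal R})$, and let $\nu_{ps}$ refer to $\mathbf P_{\mathcal R}$. A norm on $\mathbb R^M$ is *monotone* if it is nondecreasing in the absolute value of each coordinate, as every $\ell_p$ norm is.

**Theorem 2** (strengthening Theorem 4 of [14]). *Under Assumption 1, for all $i\ge1$ and $\epsilon>0$,*
$$\mathbb P\Big[\max_m|\widehat\alpha_{i,m}-\widehat\alpha_{\infty,m}|\ge\epsilon\Big]\le2MD\,e^{-i\nu_{ps}\epsilon^2/2}. \tag{3}$$
*Hence, if $\delta\in(0,1]$ and*
$$i\ge\frac{2}{\nu_{ps}\epsilon^2}\ln\frac{2MD}{\delta}, \tag{4}$$
*then with probability at least $1-\delta$ we have $\|\widehat{\boldsymbol\alpha}_i-\widehat{\boldsymbol\alpha}_\infty\|\le\epsilon\|\mathbf c\|$ for every monotone norm.*

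**Remark:** The hypothesis in [14] is
$$i\ge\frac{16(1+1/\nu_{ps})+40\epsilon}{\nu_{ps}\epsilon^2}\ln\frac{\sqrt2MD}{\delta}+N.$$
Since $\ln(2x)\le2\ln(\sqrt2x)$ for $x\ge1$, this threshold is at least $4/\nu_{ps}\ge4$ times that of (4). The original proof also uses monotonicity of the norm, in its last step.

### 3.3 Bounding the Bias

In this subsection, distributions are restricted to $\mathcal R$. Put
$$\mathbf E=\mathbf P_{\mathcal R}-\tilde{\mathbf P}_{\mathcal R},\qquad \mathbf G=\tilde{\mathbf P}_{\mathcal R}-\mathbf I,\qquad \mathbf B=(\mathbf P_{\mathcal R}-\mathbf I)(\mathbf P_{\mathcal R}^T-\mathbf I)+\mathbf e^T\mathbf e.$$
Norms on row vectors and matrices are *compatible* if $\|\mathbf z\mathbf X\|\le\|\mathbf z\|\,\|\mathbf X\|$ for all $\mathbf z$ and $\mathbf X$.

**Theorem 3** (correcting and sharpening Theorem 3 of [14]). *Under Assumption 1, $\mathbf B$ is invertible. For all compatible norms,*
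$$\frac{\|\boldsymbol\pi-\tilde{\boldsymbol\pi}\|}{\|\tilde{\boldsymbol\pi}\|}\le\|\mathbf B^{-1}\|\,\|\mathbf E\|\big(\|\mathbf G^T\|+\|\mathbf E^T\|\big). \tag{5}$$
*If the matrix norm is invariant under transposition, the right side is at most the bound of [14],*
$$\epsilon_{sd}=\|\mathbf B^{-1}\|\big(\|\mathbf E\|\|\mathbf G\|+\|\mathbf E^T\|\|\mathbf G^T\|+\|\mathbf E\|^2+\|\mathbf E^T\|^2+\|\mathbf E\|\|\mathbf E^T\|\big).$$

**Remark:** The spectral and Frobenius norms are invariant under transposition. The original proof uses this property tacitly, when it estimates $\mathbf E\mathbf G^T$ through $\|\mathbf E\|\|\mathbf G\|$. The appendix shows that the bound $\epsilon_{sd}$ can fail without it.

**Remark:** The product quality bounds follow as in [14]. Let $\mathbf m=[1,\dots,M]$ and let $A(\boldsymbol\alpha)=\boldsymbol\alpha\mathbf m^T$ be the average score. Since $\boldsymbol\alpha=\tilde{\boldsymbol\pi}\mathbf W$,
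$$A(\widehat{\boldsymbol\alpha}_i)-A(\boldsymbol\alpha)=(\widehat{\boldsymbol\alpha}_i-\widehat{\boldsymbol\alpha}_\infty)\mathbf m^T+(\boldsymbol\pi-\tilde{\boldsymbol\pi})\mathbf W\mathbf m^T.$$
Theorem 2 bounds the first term, and Theorem 3 bounds the second.

## 4 RELATED WORK

The model, the matrix $\mathbf B$, and the statements we reprove are due to Xie et al. [13, 14]. The difficult part is the concentration of $\widehat{\boldsymbol\alpha}_i$. They obtain it from Paulin's Bernstein inequality [9], which rests on spectral perturbation theory. That inequality already gives a sample size of order $1/\nu_{ps}$ for small $\epsilon$; the extra factor in [14] comes from a later simplification.

Several other proofs of Markov chain concentration are known. León and Perron [8] and Fan et al. [3] compare the chain with an extremal two-state chain. Chung et al. [1] track the constant and mean-zero components through coupled recursions, and Rao [10] expands high moments. Huang and Li [5] use a recursion for exponential moments that requires a small exponential parameter. Zhu [15] uses resolvent estimates.

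The simplest earlier proof that we know is Kachaiev's [6]. It factors the transition operator through the León–Perron operator and derives a rank-one resolvent criterion. It then verifies the criterion by convexity, a quadratic inequality, weighted AM–GM, and Hoeffding's lemma, with a separate calculus argument for admissibility. Lemma 1 replaces all of these steps by one use of Cauchy–Schwarz and one of Jensen, valid for every exponential parameter. The cost is a constant: for $k=1$, our exponent is $(1+\lambda_1)^2/4$ times the sharp one of [3, 6]. That loss is well within what Theorem 4 of [14] allows. Also, [6] assumes $\lambda_1<1$, whereas a cascade with $N\ge2$ has $\lambda_1=1$. It would therefore also need a splitting step such as the one in Lemma 2.

The closest source for our idea is Guillin, Léonard, Wu, and Yao [4, Section 3]. In continuous time, they derive a Hoeffding inequality by controlling total variation through a Poincaré inequality. Wang and Wu [12] develop related transport inequalities in discrete time. Our inequality (6) is the classical comparison of total variation with Hellinger affinity [7].

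Splitting time into residue classes is standard [1, 9]. The proof of Theorem 1(a) is Doeblin's contraction argument [2], and the proof of Theorem 3 starts from a standard perturbation identity [11]. We do not claim the tail bound of Lemma 2 as new. Our contribution is the short route to it through Lemma 1, and the resulting proof for cascades.

## 5 PROOFS OF LEMMAS AND THEOREMS

Both lemmas use the setting of Section 2.2. Let $g$ take values in $[0,1]$, and put $f=g-\pi(g)$. The first lemma rests on one observation: weighting by $e^{tf}$ gains an amount linear in a standard deviation $\sigma$, while the chain loses an amount quadratic in $\sigma$.

**Lemma 1.** *Let $Q$ be a linear operator satisfying (2) with a constant $\kappa>0$. Then, for every function $h$ and every real $t$,*
$$\|Q(e^{tf}h)\|_\pi\le e^{t^2/(2\kappa)}\|h\|_\pi.$$

**Proof.** Assume $h\ne0$ and put $u=e^{tf}h$. Scale $h$ so that $\|u\|_\pi=1$, and let $\sigma^2=\operatorname{Var}(u)=1-\pi(u)^2$. Since $\|u\pm1\|_\pi^2=2\pm2\pi(u)$, Cauchy–Schwarz gives
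$$|\pi(fu^2)|=\big|\pi\big((g-\tfrac12)(u^2-1)\big)\big|\le\tfrac12\|u-1\|_\pi\|u+1\|_\pi=\sigma. \tag{6}$$
By Jensen's inequality for the probability measure $u^2\pi$, and by (2),
$$\|h\|_\pi^2=\pi(u^2e^{-2tf})\ge e^{-2|t|\sigma},\qquad \|Qu\|_\pi^2\le1-\kappa\sigma^2\le e^{-\kappa\sigma^2}.$$
Thus $\|Qu\|_\pi^2/\|h\|_\pi^2\le e^{2|t|\sigma-\kappa\sigma^2}\le e^{t^2/\kappa}$. □

**Lemma 2.** *Suppose $\nu_{ps}>0$, and let the chain $X_0,X_1,\dots$ start from $\mu$. For all $n\ge1$ and $\epsilon>0$,*
$$\mathbb P\Big[\Big|\frac1n\sum_{j=0}^{n-1}f(X_j)\Big|\ge\epsilon\Big]\le2D(\mu,\pi)\,e^{-n\nu_{ps}\epsilon^2/2}.$$

**Proof.** Choose $k$ with $\nu_{ps}=\kappa_k/k$. Put $Q=(P^*)^k$ and $Th=Q(e^{tf}h)$. For $0\le r<k$, let $Y_r$ be the sum of $f(X_j)$ over the $n_r$ indices $0\le j<n$ with $j\equiv r\pmod k$.

The operator $P^*$ advances a density with respect to $\pi$ by one step. Thus $T$ records one term of $Y_r$ and then advances $k$ steps. By the Markov property and Lemma 1,
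$$\mathbb E\,e^{tY_r}=\pi\big(T^{n_r}(P^*)^r(\mu/\pi)\big)\le D(\mu,\pi)\,e^{n_rt^2/(2\kappa_k)}.$$
Since $\sum_rn_r=n$, Hölder's inequality gives
$$\mathbb E\,e^{t\sum_rY_r}\le\prod_r\big(\mathbb E\,e^{ktY_r}\big)^{1/k}\le D(\mu,\pi)\,e^{nt^2/(2\nu_{ps})}.$$
Apply Markov's inequality with $t=\pm\nu_{ps}\epsilon$. □

**Proof of Theorem 1:** (a) Let $\rho=(1-\gamma)^N>0$. By (1), every row of $\mathbf P^N$ dominates $\rho\tilde{\boldsymbol\pi}$. Subtracting this common row leaves a nonnegative matrix with row sums $1-\rho$. Hence
$$\|\mathbf z\mathbf P^N\|_1\le(1-\rho)\|\mathbf z\|_1\quad\text{whenever the entries of }\mathbf z\text{ sum to zero.}$$
So $\mathbf P^N$ is a strict contraction on the vectors with sum one, and it preserves probability vectors. Its unique fixed point $\boldsymbol\pi$ is therefore a probability vector.

The vector $\boldsymbol\pi\mathbf P$ is also fixed by $\mathbf P^N$, so $\boldsymbol\pi\mathbf P=\boldsymbol\pi$. Every row of $\mathbf P^n$ lies within $\ell_1$ distance $2(1-\rho)^{\lfloor n/N\rfloor}$ of $\boldsymbol\pi$. From $\boldsymbol\pi=\boldsymbol\pi\mathbf P^N$ we get $\boldsymbol\pi\ge\rho\tilde{\boldsymbol\pi}$, which is positive on $\mathcal R$. We also get $\boldsymbol\pi=0$ on $\mathcal T$, because $N$ steps remove all padding. Finally, a solution of the restricted system extends by zero to a fixed point of $\mathbf P^N$, so it equals $\boldsymbol\pi_{\mathcal R}$.

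(b) The limit $\boldsymbol\pi$ is stationary, so the chain never leaves its support $\mathcal C$ after entering it. The chain on $\mathcal C$ has $\nu_{ps}>0$ by Section 2.2. Condition on $\mathbf S_n=\mathbf s\in\mathcal C$, and apply Lemma 2 with $g=\mathbf 1_{\{s_N=m\}}$. The resulting bounds are summable, and the ratings before time $n$ do not affect the limit. By Borel–Cantelli, $\widehat{\boldsymbol\alpha}_i\to\boldsymbol\pi\mathbf W$ with conditional probability one. Thus convergence has probability at least $\mathbb P[\mathbf S_n\in\mathcal C]$, which tends to one. □

**Proof of Theorem 2:** By Theorem 1(a), $\nu_{ps}>0$. The chain $X_j=[R_{j+1},\dots,R_{j+N}]$ on $\mathcal R$ starts from $\boldsymbol\pi_0$. We read the *oldest* rating in each window, by taking $g=\mathbf 1_{\{s_1=m\}}$. Then
$$\widehat\alpha_{i,m}=\frac1i\sum_{j=0}^{i-1}g(X_j),$$
so the first $N$ ratings need no separate treatment. Each step shifts the window, so all coordinates have the same law under $\boldsymbol\pi$. Hence $\pi(g)=\widehat\alpha_{\infty,m}$.

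Lemma 2 and a union bound over $m$ give (3). Under (4), its right side is at most $\delta$. A monotone norm satisfies $\|\mathbf z\|\le\max_m|z_m|\,\|\mathbf c\|$, which gives the last claim. □

**Proof of Theorem 3:** We have
$$\mathbf z\mathbf B\mathbf z^T=\|\mathbf z(\mathbf P_{\mathcal R}-\mathbf I)\|_2^2+(\mathbf z\mathbf e^T)^2.$$
If this vanishes, then $\boldsymbol\pi+\mathbf z$ solves the system in Theorem 1(a), so $\mathbf z=0$. Thus $\mathbf B$ is invertible.

The vector $\mathbf x=\tilde{\boldsymbol\pi}-\boldsymbol\pi$ satisfies $\mathbf x\mathbf e^T=0$ and $\mathbf x(\mathbf P_{\mathcal R}-\mathbf I)=\tilde{\boldsymbol\pi}\mathbf E$. Since $\mathbf P_{\mathcal R}-\mathbf I=\mathbf G+\mathbf E$, computing $\mathbf x\mathbf B$ gives
$$\mathbf x=\tilde{\boldsymbol\pi}\mathbf E\,(\mathbf G^T+\mathbf E^T)\,\mathbf B^{-1}.$$
Taking norms proves (5). When $\|\mathbf G^T\|=\|\mathbf G\|$, the two terms of (5) are among the five terms of $\epsilon_{sd}$. □

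## 6 CONCLUSION

Under Assumption 1, the convergence and error bounds for persuasion cascades follow from Doeblin's contraction, the one-step estimate of Lemma 1, and one matrix identity. The argument applies to every persuaded opinion function and lowers the required number of ratings. It also makes explicit the properties of the norms on which the original bounds rely.

## APPENDIX: THE ORIGINAL BOUNDS FAIL FOR SOME NORMS

**Sampling error.** Take $\gamma=0$ and let $\boldsymbol\alpha$ have an irrational entry. For fixed $i$, the vector $\widehat{\boldsymbol\alpha}_i-\boldsymbol\alpha$ has sum zero and takes finitely many values, all nonzero. Choose a norm that is Euclidean on vectors with sum zero and makes $\|\mathbf c\|$ sufficiently small. Then $\|\widehat{\boldsymbol\alpha}_i-\boldsymbol\alpha\|\le\epsilon\|\mathbf c\|$ never holds, although the required sample size does not depend on the norm.

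**Bias.** We construct a cascade satisfying Assumption 1 and an induced operator norm for which $\|\boldsymbol\pi-\tilde{\boldsymbol\pi}\|>\epsilon_{sd}\|\tilde{\boldsymbol\pi}\|$.

*An invariant subspace.* Take $M=5$, $N=4$, and $\boldsymbol\alpha=\frac18[4,1,1,1,1]$. View row vectors on $\mathcal R$ as fourfold tensors. Then
$$(z_1\otimes z_2\otimes z_3\otimes z_4)\tilde{\mathbf P}_{\mathcal R}=(z_1\cdot\mathbf c)\,z_2\otimes z_3\otimes z_4\otimes\boldsymbol\alpha,$$
$$(z_1\otimes z_2\otimes z_3\otimes z_4)\tilde{\mathbf P}_{\mathcal R}^T=(z_4\cdot\boldsymbol\alpha)\,\mathbf c\otimes z_1\otimes z_2\otimes z_3.$$
The vector $\xi=[0,8,3,1,-12]$ is orthogonal to $\mathbf c$ and $\boldsymbol\alpha$. The vectors
$$b_j=4^{-j}\,\mathbf c^{\otimes j}\otimes\xi\otimes\boldsymbol\alpha^{\otimes(3-j)},\qquad 0\le j\le3,$$
are orthogonal and have equal length. Their span $H$ and its complement $H^\perp$ are invariant under $\mathbf G$ and $\mathbf G^T$, and $\mathbf e,\tilde{\boldsymbol\pi}\in H^\perp$. In the coordinates given by the $b_j$, with out-of-range entries zero,
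$$(z\mathbf G)_j=\tfrac54z_{j+1}-z_j,\qquad (z\mathbf G^T)_j=\tfrac54z_{j-1}-z_j.$$
In particular, $\mathbf G$ is invertible on $H$.

Let $\tilde{\mathbf B}=\mathbf G\mathbf G^T+\mathbf e^T\mathbf e$, $v=(4,3,2,1)$, and $v'=(1,2,3,4)$. Then
$$v\mathbf G=-\tfrac14v',\quad v\tilde{\mathbf B}=\tfrac1{16}v,\quad v'\tilde{\mathbf B}=(-\tfrac32,\tfrac18,\tfrac3{16},\tfrac{13}2),\quad v\mathbf G^T=(-4,2,\tfrac74,\tfrac32).$$
Define
$$V_0=\operatorname{span}(v),\quad V_1=\operatorname{span}(v,v'),\quad V_2=\operatorname{span}(v,v',v'\tilde{\mathbf B}^{-1}).$$
The vector $(4,-7,2,1)$ is orthogonal to $V_2\tilde{\mathbf B}=\operatorname{span}(v,v'\tilde{\mathbf B},v')$, but not to $v\mathbf G^{-1}\tilde{\mathbf B}=v\mathbf G^T$. Hence $v\mathbf G^{-1}\notin V_2$.

*The norm.* For $L\ge1$, scale the orthogonal summands
$$H^\perp,\quad V_0,\quad V_1\ominus V_0,\quad V_2\ominus V_1,\quad H\ominus V_2$$
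by $1,L^2,L^4,L^5,L^6$, respectively. Let $\|z\|$ be the Euclidean length after scaling, and give matrices the induced norm. We have $V_0\mathbf G\subset V_1$, $V_0\tilde{\mathbf B}^{-1}=V_0$, and $V_1\tilde{\mathbf B}^{-1}\subset V_2$. Thus, as $L\to\infty$,
$$\|\tilde{\mathbf B}^{-1}\|=O(L),\quad \|\mathbf G\|=O(L^2),\quad \|\mathbf G^T\|=O(L^4),\quad \|v\mathbf G^{-1}\|=\Theta(L^6).$$

*The cascade.* Let $a=[4,-1,-1,-1,-1]$ and $w=[8,0,7,-15,0]$. Every consumer reads four reviews. Set $\mathbf q(\mathbf s)=\boldsymbol\alpha+10^{-3}a_{s_1}w$ when $\mathbf s=[s_1,2,3,4]\in\mathcal R$, and $\mathbf q(\mathbf s)=\boldsymbol\alpha$ otherwise. These are probability vectors.

Write $d_m$ for the coordinate vectors of $\mathbb R^5$, and put
$$u=a\otimes d_2\otimes d_3\otimes d_4,\qquad y=d_2\otimes d_3\otimes d_4\otimes w.$$
Then $\mathbf E=\eta\mathbf F$, where $\eta=10^{-3}\gamma$ and $\mathbf F=u^Ty$. Direct calculation gives
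$$u\in H^\perp,\qquad \tilde{\boldsymbol\pi}\cdot u\ne0,\qquad (y\cdot b_j)_{j=0}^3=\tfrac3{32}(4,3,2,1).$$
So the $H$-component of $y$ is a nonzero multiple of $v$. It follows that $\|\mathbf F\|=O(L^2)$ and $\|\mathbf F^T\|=O(1)$.

Fix $L$ and let $\gamma\to0$. Then $\mathbf B\to\tilde{\mathbf B}$, so
$$\epsilon_{sd}/\eta\to\|\tilde{\mathbf B}^{-1}\|\big(\|\mathbf F\|\|\mathbf G\|+\|\mathbf F^T\|\|\mathbf G^T\|\big)=O(L^5).$$
On the other hand, $(\boldsymbol\pi-\tilde{\boldsymbol\pi})\mathbf G=-\eta(\boldsymbol\pi\cdot u)y$. Also $\boldsymbol\pi\to\tilde{\boldsymbol\pi}$, because $\boldsymbol\pi\ge(1-\gamma)^4\tilde{\boldsymbol\pi}$. So the $H$-component of $(\boldsymbol\pi-\tilde{\boldsymbol\pi})/\eta$ tends to a nonzero multiple of $v\mathbf G^{-1}$ that does not depend on $L$. This limit has norm $\Theta(L^6)$, while $\|\tilde{\boldsymbol\pi}\|$ does not depend on $L$. Choosing $L$ large and then $\gamma>0$ small gives the counterexample. □
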